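# Near-Optimal Confidence Corridors for Imaging Data with Structured Artifacts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how narrow a valid simultaneous confidence corridor for a mean image can be when at most one fifth of $n$ images carry adversarial artifacts of a known type. The artifacts may range over any closed cone and the mean over any convex set, provided $n$ exceeds a constant multiple of the logarithm of the number of pixels. The errors are either Gaussian with known covariance, or of unknown law with covariance bounded by a known matrix. At each pixel, the answer is the least value, over linear filters, of bias plus standard error plus one new seminorm. For Gaussian errors, this seminorm measures the effect of perturbations that leave the distribution of an image unchanged. The main step turns such perturbations into a nearly undetectable shift of the mean, losing only a factor of order $\log n$ whatever the dimension, covariance and cone. For planar Hölder means, Matérn-type Gaussian errors and sufficiently thin artifacts, we compute the rates up to logarithms. They differ for patches, straight stripes and curved scratches, and they identify the resolution needed for nearly root-$n$ corridors. The general procedure is not claimed to be computationally efficient.

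**Key words and phrases:** Cellwise contamination; Minimax optimality; Optimal transport; Robust inference; Simultaneous confidence corridors.

## 1. Introduction

Images collected in biomedical studies are damaged in characteristic ways. A faulty detector leaves a stripe, an implant obscures a patch, and a worn slide shows a scratch. The rest of a damaged image is intact, and because neighboring pixels are dependent, it carries information about the damaged part. Anyone who reports a simultaneous confidence corridor (SCC) for the mean signal therefore faces a quantitative question: how much wider must the corridor be because of artifacts of a given type?

Functional data analysis treats images as random functions. Wang et al. (2020) constructed SCCs for the mean of clean images, and Lima et al. (2019) studied robust bands for curves. Long et al. (2025) combined Huber's loss with splines over triangulations, proposed a weighted bootstrap SCC, and tested it against stripe and square outliers. Their limit theorems assume that the Huber score of the errors has mean zero, which one-sided artifacts violate, and the coverage of their corridor is supported by simulation. The sharp rates of Kalogridis et al. (2026) rest on the same centering condition.

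Minimax theory is well developed at two extremes. Without artifacts, Donoho (1994) showed that affine procedures are nearly optimal for linear functionals over convex classes in Gaussian noise. When whole observations may be replaced, a total variation modulus governs the cost (Chen et al., 2018); see Prasadan and Neykov (2024) and Hammami (2026) for constrained means. Between the extremes lies cellwise contamination (Alqallaf et al., 2009). The closest work is Liu et al. (2021), who related coordinate-level corruption to a Hamming transport distance and bounded the large-sample Mahalanobis error for Gaussian data, including data on a subspace. These results do not say how the shape of an artifact, the spatial dependence and the smoothness of the mean jointly determine the attainable precision.

This paper extends Donoho's theory to structured contamination and makes three contributions. First, for any closed cone of artifacts affecting at most one fifth of the images, and any convex class of means, one variational formula gives the optimal width at every pixel. With Gaussian errors of known covariance, it is accurate for a single pixel up to a factor of order $\log n$. With only a known covariance bound, it is accurate up to a universal constant. Simultaneous coverage of $N$ pixels multiplies the standard error term by the usual $\sqrt{\log N}$. Second, we give a general method for Gaussian lower bounds under structured contamination, adapted from Pisier's estimate of the $K$-convexity constant (Pisier, 1989, Chapter 2). Third, we evaluate the formula for thin artifacts in a planar Gaussian model. A curved scratch turns out to be polynomially more harmful than a straight stripe of the same width.

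Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds, and Section 4 applies them to SCCs. Section 5 treats computation, Section 6 derives explicit rates, and Section 7 concludes. The proofs are in the Supplementary Material that follows.

## 2. Models and Estimation Methods

An image is a vector in $\mathbb R^N$ indexed by a set $\mathcal Z$ of $N$ pixels or voxels. We observe
$$
Y_i=X_i+a_i,\qquad X_i=\mu+e_i,\qquad i=1,\dots,n,
$$
where the $e_i$ are independent and identically distributed errors and the $a_i$ are artifacts. We make the following assumptions.

**(A1)** The mean $\mu$ lies in a known nonempty convex set $\mathcal F\subset\mathbb R^N$.

**(A2)** Each $a_i$ lies in a known nonempty closed set $\mathcal A$ with $t\mathcal A\subset\mathcal A$ for all $t\ge0$. At most $\epsilon n$ of the $a_i$ are nonzero, where $0<\epsilon\le1/5$ is known. The artifacts may depend arbitrarily on $X_1,\dots,X_n$.

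**(A3)** A positive definite matrix $\Sigma$ is known, and one of two error models is in force:

- **(G)** $e_i\sim N(0,\Sigma)$;
- **(V)** $e_i$ has an unknown law with mean zero and covariance at most $\Sigma$ in the semidefinite order.

The cone $\mathcal A$ need not be convex. Examples are the images supported on one stripe, the nonnegative images supported on one square, the images with few nonzero pixels or Fourier coefficients, and the images of low rank. The choice $\mathcal A=\mathbb R^N$ gives ordinary adversarial contamination. A *scenario* is a choice of $\mu$ and of a joint law of errors and artifacts satisfying (A1)–(A3).

### 2.1. The Artifact Seminorm

Two explanations of the same observed image differ by an element of $\mathcal D=\mathcal A-\mathcal A$. This set is $\sigma$-compact and closed under multiplication by real scalars. Call a random vector $A\in\mathcal D$ a *hidden perturbation* if $P(A\ne0)\le\epsilon$ and

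- under (G), $A=\xi'-\xi$ for random vectors $\xi$ and $\xi'$ that each have law $N(0,\Sigma)$, with any joint law;
- under (V), $E(AA^\top)\preceq\Sigma$.

For a linear filter $v\in\mathbb R^N$, define
$$
\rho(v)=\sup_{A\text{ hidden}}E|\langle v,A\rangle|,\qquad
\sigma(v)=(v^\top\Sigma v)^{1/2},\qquad
b_z(v)=\sup_{\Delta\in\mathcal F-\mathcal F}\{\Delta(z)-\langle v,\Delta\rangle\}.
$$
Then $\rho$ is a seminorm, and $\rho\le2\sqrt\epsilon\,\sigma\le\sigma$ by the Cauchy–Schwarz inequality. The quantity $b_z(v)$ is the range of the bias of the filter at pixel $z$. The central object of the paper is
$$
\omega_z(t,u)=\min_{v\in\mathbb R^N}\{b_z(v)+t\,\sigma(v)+u\,\rho(v)\},\qquad t,u>0. \tag{2.1}
$$
The minimum exists because the objective is lower semicontinuous, coercive, and finite at the indicator $1_z$ of the pixel. We abbreviate $\omega_z=\omega_z(n^{-1/2},1)$. When $\mathcal A=-\mathcal A$, we write $\rho^\circ$ and $\omega_z^\circ$ for the quantities obtained with $\mathcal A$ in place of $\mathcal D$. Clearly $\omega_z^\circ\le\omega_z$.

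### 2.2. The Repaired Huber Estimator

Fix $v\ne0$ and $L\ge1$, and put
$$
\lambda=\sigma(v)\sqrt{L/n},\qquad k=\sigma(v)\sqrt{n/L},\qquad r=\rho(v)+\lambda.
$$

**Lemma 1.** *Under (A2) and (A3), there is a Borel function $\Psi:\mathbb R^N\to[0,2k]$ such that $E\Psi\{(e_1-e_2)/\sqrt2\}\le r$ for every admissible error law, and*
$$
\min\{|\langle v,x-x'\rangle|,2k\}\le r/\epsilon+\Psi(x)+\Psi(x')\quad\text{whenever }x-x'\in\mathcal D. \tag{2.2}
$$

Call $\mathbf x=(x_1,\dots,x_n)$ a *repair* of the data if all $Y_i-x_i$ lie in $\mathcal A$, at most $\epsilon n$ of them are nonzero, and
$$
V(\mathbf x):=\frac1{n(n-1)}\sum_{i\ne j}\Psi\Big(\frac{x_i-x_j}{\sqrt2}\Big)\le8r.
$$
Taking differences removes the unknown mean, so no pilot estimate is needed. Let $\psi_k(y)=\max\{-k,\min(y,k)\}$ be Huber's score. Define $\hat\theta(v)$ as the supremum of all $\theta$ that solve
$$
\Lambda_{\mathbf x}(\theta):=\frac1n\sum_{i=1}^n\psi_k(\langle v,x_i\rangle-\theta)=0
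$$
for some repair $\mathbf x$. Set $\hat\theta(v)=0$ if this supremum is not finite or if $v=0$. The estimator is universally measurable, since it is defined through projections of Borel sets.

Searching for a well-behaved sample near the data is in the spirit of resilience (Steinhardt et al., 2018). The order of the constant $k$ follows Catoni (2012).

## 3. Finite-Sample Properties of the Estimator

**Theorem 1.** *(Upper bound) Assume (A1)–(A3) and $1\le L\le n/60$. For every $v$ and every scenario, with probability at least $1-3e^{-L}$,*
$$
|\hat\theta(v)-\langle v,\mu\rangle|\le47\{\rho(v)+\sigma(v)\sqrt{L/n}\}.
$$

The next theorem is the main result. From now on, put
$$
m=\lceil\log_2n\rceil\ \text{ under (G)},\qquad m=1\ \text{ under (V)}.
$$

**Theorem 2.** *(Lower bound) Assume (A1)–(A3) and $n\ge2$. For every pixel $z$, there are two scenarios whose data distributions are within total variation distance $1/8$ and whose means satisfy*
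$$
\mu_1(z)-\mu_0(z)=\tfrac1{80}\,\omega_z(n^{-1/2},1/m).
$$
*If $\mathcal A=-\mathcal A$, the statement also holds with $\omega_z^\circ$ in place of $\omega_z$ and with no artifacts in the first scenario.*

**Remark 1.** Under (G), a hidden perturbation does not move the mean at all, and the clean images in both scenarios must be exactly Gaussian. The proof must therefore turn a symmetry of the noise into a translation of it, using only moves in $\mathcal D$, with an error small enough to survive $n$ observations. Lemma S3 does this at a cost that does not depend on $N$, $\Sigma$ or $\mathcal A$.

**Remark 2.** Under (G), $m$ cannot be replaced by $o(\sqrt{\log n})$. Take $N=n$, $\Sigma=I$ and $\epsilon=1/5$. Let $\mathcal F$ be the constant images and $\mathcal A$ the images supported on one pixel. Finite bias forces $\sum_zv(z)=1$, and then $\rho(v)\ge\rho(\mathbf 1/n)$ by convexity and permutation invariance. Reversing the sign of the coordinate of largest modulus preserves $N(0,I)$. Doing so with probability $\epsilon$ shows that $\rho(\mathbf 1/n)\ge c\sqrt{\log n}/n$. On the other hand, at most $n/5$ of the $n^2$ observed values are altered, so their median has error $O_P(1/n)$ uniformly over scenarios.

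## 4. Robust Simultaneous Confidence Corridors

Let $\alpha\in(0,0.1]$ and $L=\log(3N/\alpha)$. Let $v_z$ attain $\omega_z(\sqrt{L/n},1)$. As $\mu$ ranges over $\mathcal F$, the bias $\mu(z)-\langle v_z,\mu\rangle$ ranges over an interval of length $b_z(v_z)$. Denote its midpoint by $c_z$, and put $\hat\mu(z)=\hat\theta(v_z)+c_z$.

**Theorem 3.** *(Near-optimal corridor) Assume (A1)–(A3) and $n\ge60L$.*

*(i) In every scenario, the corridor*
$$
\hat\mu(z)\pm47\,\omega_z(\sqrt{L/n},1),\qquad z\in\mathcal Z, \tag{4.1}
$$
*covers $\mu$ at all pixels with probability at least $1-\alpha$.*

*(ii) Fix $z$. Any interval that covers $\mu(z)$ with probability at least $0.9$ in every scenario has, in the first scenario of Theorem 2, length at least $\omega_z(n^{-1/2},1/m)/80$ with probability at least $2/3$.*

*At every pixel, the length of (4.1) is thus within a factor $C\max(\sqrt L,m)$ of the lower bound, where $C$ is universal.*

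**Remark 3.** For one pixel we may take $L=\log(3/\alpha)$. Under (V), with $\alpha$ fixed, the two bounds then match up to a constant. The proofs apply to any linear functional of $\mu$, such as a regional average, in place of $\mu(z)$.

**Remark 4.** When $\mathcal A=-\mathcal A$, the last sentence of Theorem 2 gives (ii), with $\omega_z^\circ$, on data that contain no artifacts. No data-driven choice of tuning constants can avoid that width. See Luo and Gao (2024) for the cost of adaptation for a scalar mean under Huber's mixture model.

## 5. Implementation

The seminorm $\rho$ reduces to familiar quantities in important cases. For $U\subset\mathcal Z$, let
$$
\kappa_U(v)=\min\{\sigma(u):u=v\text{ on }U\},
$$
and let $u_U$ be the minimizer. Under (G), $\kappa_U(v)$ is the kriging error, that is, the conditional standard deviation of $\langle v,e_1\rangle$ given the pixels outside $U$.

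We speak of *region artifacts* when $\mathcal A$ consists of all images supported on one of $M$ given sets $O_1,\dots,O_M$. In that case put $\kappa(v)=\max_{j,l}\kappa_{O_j\cup O_l}(v)$.

**Proposition 1.** *Assume (A2) and (A3).*

*(i) Under (V),*
$$
\rho(v)^2=\epsilon\min\{\operatorname{tr}(Q\Sigma):Q\succeq0,\ \langle v,d\rangle^2\le d^\top Qd\text{ for all }d\in\mathcal D\}.
$$

*(ii) Under (G), for region artifacts, $\epsilon\kappa(v)\le\rho(v)\le8\epsilon\kappa(v)\sqrt{\log(M/\epsilon)}$.*

Part (ii) leads to an explicit procedure.

**Algorithm 1: SCC for region artifacts.** For each pixel $z$:

1. Choose $v$ to minimize the convex function $b_z(v)+\sigma(v)/\sqrt n+\epsilon\kappa(v)$. Let $c_z$ be the midpoint of its bias range, and put $t=\kappa(v)\sqrt{2\log(4nNM^2/\alpha)}$.
2. For each $u=u_{O_j\cup O_l}$, compute the median $\mathrm{med}_u$ of $\langle u,Y_1\rangle,\dots,\langle u,Y_n\rangle$.
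3. For each $i$, find $\hat a_i\in\mathcal A$ with $|\langle u,Y_i-\hat a_i\rangle-\mathrm{med}_u|\le2t$ for all these $u$. Take $\hat a_i=0$ if zero is a solution or if there is no solution.
4. Output the interval with center $c_z+n^{-1}\sum_i\langle v,Y_i-\hat a_i\rangle$ and half-width $b_z(v)/2+\sigma(v)\sqrt{2\log(4N/\alpha)/n}+4\epsilon t$.

**Proposition 2.** *Assume (A1) and (A2) with region artifacts. Suppose that $E\exp\langle u,e_1\rangle\le\exp\{\sigma(u)^2/2\}$ for all $u$. Then Algorithm 1 has simultaneous coverage at least $1-\alpha$. Its half-width is at most $6\,\omega_z\sqrt{\log(4nNM^2/\alpha)}$, with $\omega_z$ computed under (G).*

Here $\Sigma$ need only be a sub-Gaussian variance bound. Given $v$, each pixel requires at most $M^2$ kriging problems and $nM$ linear programs. For discs, squares and straight stripes, $M$ is polynomial in $N$.

## 6. Applications

We now evaluate (2.1) under (G) for three types of region artifacts, each with arbitrary position and orientation.

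- A *patch* is a disc of radius $w$. Put $p=2$.
- A *stripe* is a set $\{x:|x_2-g(x_1)|\le w\}$, in some rotated coordinates, with $g$ constant. Put $p=3/2$.
- A *scratch* is a set of the same form with $g$ any $\frac12$-Lipschitz function. Put $p=1$.

We use the following assumptions.

**(B1)** $\mathcal Z=\Omega\cap\delta\mathbb Z^2$ for a bounded Lipschitz domain $\Omega\subset\mathbb R^2$.

**(B2)** $\mathcal F$ is the restriction to $\mathcal Z$ of the unit ball of the Hölder space of order $s>0$ on $\mathbb R^2$.

**(B3)** Each error is the sum of a stationary Gaussian field and independent Gaussian white noise of variance $\sigma_0^2\le1$. The spectral density of the field lies between two positive multiples of $(1+|\zeta|^2)^{-\beta-1}$, where $\beta>0$.

**(B4)** $\delta\le w\le w_0$ and $w^s\le\epsilon\tau$, where $\tau=w^\beta+\sigma_0\delta/w$.

Assumption (B1) allows irregular domains, and (B3) covers Matérn subject effects. The number $\tau$ is the size of the noise at scale $w$. For fixed $\epsilon$, the last condition in (B4) holds for small $w$ if $s>\beta$, or if $w=\delta$ and $\sigma_0=1$. The positive constants $w_0$, $c$ and $C$ depend only on $\Omega$, $s$, $\beta$ and the two multiples in (B3).

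**Theorem 4.** *(Explicit rates) Assume (A2), (G) and (B1)–(B4), with one of the three artifact types. Let $R=(\epsilon\tau w^p)^{s/(s+p)}$. At every pixel, including those at the boundary,*
$$
c\Big(\frac1{\sqrt n}+\frac R{\log N}\Big)\le\omega_z^\circ\le\omega_z\le C\Big(\frac1{\sqrt n}+R\sqrt{\log N}\Big).
$$

**Corollary 1.** *(Resolution threshold) In this setting, let $w=\delta$ and $\sigma_0=1$, fix $\epsilon$ and $\alpha$, and let $N\asymp n^\vartheta$ with $\vartheta>0$. An SCC that is valid in every scenario and has length $n^{-1/2}(\log n)^{O(1)}$ exists if and only if*
$$
\vartheta\ge\frac1s+\frac12\ \text{(patches)},\qquad
\vartheta\ge\frac1s+\frac23\ \text{(stripes)},\qquad
\vartheta\ge\frac1s+1\ \text{(scratches)}.
$$

**Remark 5.** Above the threshold, a fixed fraction of damaged images costs at most logarithmic factors. Below it, Remark 4 shows that no corridor whose length is always nearly root-$n$ on clean data can be valid in every scenario, however it is calibrated.

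## 7. Conclusion and Discussions

Under (A1)–(A3), structured contamination adds one seminorm to the classical trade-off between bias and variance. Applying the best linear filter to a repaired sample is optimal up to logarithmic factors at every pixel.

Several questions remain open. The best general factor in Theorem 2 under (G) lies between $\sqrt{\log n}$ and $\log n$, and we have not determined it. The general estimator may be hard to compute. The corridors need the covariance or a bound on it, and they do not cover errors without a variance. Finally, the lower bounds use artifacts that depend on the images, so artifacts known to be independent of the images may allow narrower corridors.

## Supplementary Material

Write $\gamma=N(0,\Sigma)$, and let $|\cdot|$ be the Euclidean norm. Lemmas S1, S3 and S4 use only that $\mathcal D$ is Borel and closed under real scalar multiplication. They therefore also hold with $\mathcal A$ and $\rho^\circ$ when $\mathcal A=-\mathcal A$.

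### S1. Proofs of Proposition 1 and Lemma 1

**Lemma S1.** *Under (G), let $\pi$ be a measure on $\{(x,x'):x'-x\in\mathcal D\}$ with mass at most $\epsilon$ and both marginals at most $\gamma$. Then $\int|\langle v,x'-x\rangle|\,d\pi\le\rho(v)$.*

*Proof.* Average $\pi$ with its image under $(x,x')\mapsto(x',x)$. The integral is unchanged, and both marginals now equal some $\pi_0\le\gamma$. Adding $\gamma-\pi_0$ on the diagonal gives the law of a pair $(\xi,\xi')$ whose difference is hidden. ∎

**Lemma S2.** *Under (G), suppose every $d\in\mathcal D$ is supported on one of $U_1,\dots,U_J$, and let $\bar\kappa=\max_j\kappa_{U_j}(v)$. Then $\rho(v)\le4\epsilon\bar\kappa\sqrt{2\log(2J/\epsilon)}$.*

*Proof.* Put $H(x)=\max_j|\langle u_{U_j},x\rangle|$. If $d$ is supported on $U_j$, then $\langle v,d\rangle=\langle u_{U_j},d\rangle$. A hidden perturbation therefore satisfies
$$
|\langle v,A\rangle|\le\{H(\xi)+H(\xi')\}1_{A\ne0}.
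$$
This settles the case $\bar\kappa=0$. Otherwise let $t=\bar\kappa\sqrt{2\log(2J/\epsilon)}\ge\bar\kappa$. Then
$$
E\{H(\xi)1_{A\ne0}\}\le\epsilon t+2J\int_t^\infty e^{-y^2/(2\bar\kappa^2)}dy\le\epsilon t+\epsilon\bar\kappa^2/t\le2\epsilon t,
$$
and the same holds for $\xi'$. ∎

*Proof of Proposition 1.* (i) For feasible $Q$ and hidden $A$, the Cauchy–Schwarz inequality gives $(E|\langle v,A\rangle|)^2\le\epsilon E(A^\top QA)\le\epsilon\operatorname{tr}(Q\Sigma)$.

Conversely, let $\mathcal S$ be the convex cone of finite sums $\sum_ld_ld_l^\top$ with $d_l\in\mathcal D$. Let $\chi=\sup\{v^\top Sv:S\in\mathcal S,\ S\preceq\Sigma\}$. The point $S=0$ is strictly feasible, so Lagrange duality provides $Q\succeq0$ with
$$
v^\top Sv+\operatorname{tr}\{Q(\Sigma-S)\}\le\chi\quad\text{for all }S\in\mathcal S.
$$
Taking $S=0$ gives $\operatorname{tr}(Q\Sigma)\le\chi$. Taking $S=t\,dd^\top$ with $t\to\infty$ shows that $Q$ is feasible.

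It remains to show that $\rho(v)^2\ge\epsilon\chi$. Let $S=\sum_ld_ld_l^\top\preceq\Sigma$ have $v^\top Sv>0$, and discard the terms with $\langle v,d_l\rangle=0$. Let $A=d_l/\sqrt{p_l}$ with probability $p_l=\epsilon\langle v,d_l\rangle^2/(v^\top Sv)$, and $A=0$ otherwise. Then $A$ is hidden and $E|\langle v,A\rangle|=(\epsilon v^\top Sv)^{1/2}$.

(ii) The upper bound is Lemma S2 with $J=M^2$. For the lower bound, fix $U=O_j\cup O_l$ and draw $\xi\sim\gamma$. With probability $\epsilon$, obtain $\xi'$ by redrawing the pixels in $U$ from their conditional law given the others. Otherwise put $\xi'=\xi$. The difference is hidden, and $E|\langle v,\xi'-\xi\rangle|=2\epsilon\kappa_U(v)/\sqrt\pi$. ∎

*Proof of Lemma 1.* Under (V), take the optimal $Q$ in Proposition 1(i), and put $\Psi_0(x)=\epsilon x^\top Qx/(2r)$. For $x-x'\in\mathcal D$,
$$
|\langle v,x-x'\rangle|\le(x^\top Qx)^{1/2}+(x'^\top Qx')^{1/2}\le r/\epsilon+\Psi_0(x)+\Psi_0(x').
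$$
Also $E\Psi_0\{(e_1-e_2)/\sqrt2\}\le\rho(v)^2/(2r)\le r$. So $\Psi=\min(\Psi_0,2k)$ has both properties.

Under (G), we use Kantorovich duality for Borel costs (Kellerer, 1984). It states that, for a bounded Borel function $F$, the supremum of $\int F\,d\pi$ over couplings $\pi$ of $\gamma$ with itself equals the infimum of $\int(f+g)\,d\gamma$ over integrable Borel $f,g$ with $f(x)+g(x')\ge F(x,x')$ everywhere.

Let $B=\{(x,x'):x-x'\in\mathcal D,\ |\langle v,x-x'\rangle|>r/\epsilon\}$ and $F=\min\{|\langle v,x-x'\rangle|,2k\}1_B$. If a coupling had $\pi(B)\ge\epsilon$, then Lemma S1 applied to $\{\epsilon/\pi(B)\}\pi|_B$ would give $r\le\rho(v)$, which is false. Hence $\pi(B)<\epsilon$, and Lemma S1 applied to $\pi|_B$ gives $\int F\,d\pi\le\rho(v)<r$.

Choose dual functions with $\int(f+g)\,d\gamma\le r$, and put $\Psi_0=(f+g)/2$. Since $F$ is symmetric, $F(x,x')\le\Psi_0(x)+\Psi_0(x')$. Taking $x=x'$ shows that $\Psi_0\ge0$. As $F\le2k$ and $(e_1-e_2)/\sqrt2\sim\gamma$, the function $\Psi=\min(\Psi_0,2k)$ has both properties. ∎

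### S2. Proof of Theorem 1

Write $\mathbf X=(X_1,\dots,X_n)$ and $\theta_0=\langle v,\mu\rangle$. Note that $kL/n=\sigma(v)^2/k=\lambda$.

*Step 1: the clean sample is a repair.* The statistic $V(\mathbf X)$ is an average, over permutations, of means of $n'=\lfloor n/2\rfloor\ge n/3$ independent variables. These lie in $[0,2k]$ and have expectation at most $r$. Jensen's inequality and the bound $e^y\le1+2y$ on $[0,1]$ give
$$
E\exp\{n'V(\mathbf X)/(2k)\}\le\exp(n'r/k).
$$
Thus $V(\mathbf X)\le2r+2kL/n'\le2r+6\lambda\le8r$ with probability at least $1-e^{-L}$.

*Step 2: all repairs have nearly the same score.* Work on this event, and let $\mathbf x$ be any repair. Put $d_i=x_i-X_i\in\mathcal D$ and $I=\{i:d_i\ne0\}$, so that $|I|\le2\epsilon n\le0.4n$. For $i\in I$ and $j\notin I$, the vectors $(x_i-x_j)/\sqrt2$ and $(X_i-X_j)/\sqrt2$ differ by $d_i/\sqrt2$. By (2.2),
$$
\min\{|\langle v,d_i\rangle|,2k\}\le\sqrt2\Big\{\frac r\epsilon+\Psi\Big(\frac{x_i-x_j}{\sqrt2}\Big)+\Psi\Big(\frac{X_i-X_j}{\sqrt2}\Big)\Big\}.
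$$
Averaging over the at least $0.6n$ indices $j\notin I$ and summing over $i\in I$ gives
$$
\frac1n\sum_i\min\{|\langle v,d_i\rangle|,2k\}\le\sqrt2\,(2r+16r/0.6)\le41r.
$$
The left side is also at most $0.8k$. Therefore
$$
\sup_\theta|\Lambda_{\mathbf x}(\theta)-\Lambda_{\mathbf X}(\theta)|\le\Pi:=\min(41r,0.8k).
$$

*Step 3: location of the roots.* Put $t=\Pi+6\lambda$. Since $n\ge60L$, we have $t\le0.9k$. With $\zeta=\langle v,e_1\rangle$,
$$
E\psi_k(\zeta+t)\ge t-E(\zeta-0.1k)_+\ge t-\sigma(v)^2/(0.4k)=t-2.5\lambda.
$$
The variable $\psi_k(\zeta+t)$ lies in $[-k,k]$ and has variance at most $\sigma(v)^2$. By Bernstein's inequality, with probability at least $1-e^{-L}$,
$$
\Lambda_{\mathbf X}(\theta_0-t)\ge t-2.5\lambda-(\sqrt2+4/3)\lambda>\Pi.
$$
In the same way, $\Lambda_{\mathbf X}(\theta_0+t)<-\Pi$ with probability at least $1-e^{-L}$.

Each $\Lambda_{\mathbf x}$ is continuous and nonincreasing. On the intersection of the three events, roots therefore exist, and all of them lie within $t\le47r$ of $\theta_0$. ∎

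### S3. Proofs of Theorems 2 and 3

Let $K$ be the set of vectors $E(SA)$, where $A$ is hidden and $S\in\{-1,1\}$ is any random sign on the same probability space. The set $K$ is symmetric, and it is convex because mixtures of hidden perturbations are hidden. Its support function is $\rho$.

**Lemma S3.** *Under (G), let $\Delta\in K$, let $m\ge1$ be any integer, and put $h=1/(40m)$. There are random vectors $X\sim\gamma$ and $X'$ such that $X'-X\in\mathcal D$, $P(X'\ne X)\le\epsilon/20$, and the law of $X'$ is within total variation distance $2^{-m}/20$ of $N(h\Delta,\Sigma)$.*

*Proof.* After a linear change of variables, assume $\Sigma=I$. Write $\Delta=E\{S(\xi'-\xi)\}$. Since $\rho\le\sigma$, we have $|\Delta|\le1$. Below, $\|\cdot\|$ is the total variation norm of a signed measure, and subscripts 1 and 2 on a measure denote its marginals.

*Step 1: isolating the linear term.* Define $g(x)=E(S\mid\xi'=x)-E(S\mid\xi=x)$. Then $|g|\le2$, and
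$$
\int fg\,d\gamma=E[S\{f(\xi')-f(\xi)\}],\qquad f\in L_2(\gamma). \tag{S.1}
$$
Let $g=\sum_{j\ge0}g_j$ be its orthogonal expansion into Hermite polynomials of degree $j$. Taking $f$ linear in (S.1) gives $g_1(x)=\langle\Delta,x\rangle$.

For $|t|<1$, let $P_tf(x)=Ef(tx+\sqrt{1-t^2}Z)$, where $Z\sim\gamma$. By Mehler's formula, $P_t$ is self-adjoint on $L_2(\gamma)$ and $P_tg=\sum_jt^jg_j$.

Bernstein's inequality for polynomials gives $|F'(0)|\le2m\max_{[-1/2,1/2]}|F|$ for every polynomial $F$ of degree at most $m$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1/2,1/2]$ with $\|\nu\|\le2m$ and $\int F\,d\nu=F'(0)$ for all such $F$. Its moments $\nu_j$ vanish for $0\le j\le m$, except that $\nu_1=1$. For $j>m$ they satisfy $|\nu_j|\le m2^{-m}$. Hence
$$
\int P_tg\,\nu(dt)=\langle\Delta,\cdot\rangle+\tilde g,\qquad\|\tilde g\|_{L_2(\gamma)}\le2m2^{-m}. \tag{S.2}
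$$
This use of Bernstein's inequality is the device from the theory of $K$-convexity.

*Step 2: a transport with nearly linear net effect.* Draw $T$ from $|\nu|/\|\nu\|$ and $Z$ from $\gamma$, independently of each other and of $(S,\xi,\xi')$. The vectors
$$
W=T\xi+\sqrt{1-T^2}Z,\qquad W'=T\xi'+\sqrt{1-T^2}Z
$$
both have law $\gamma$, and $W'-W=T(\xi'-\xi)\in\mathcal D$.

Form the ordered pair $(W,W')$ if $S$ equals the sign of $\nu$ at $T$, and $(W',W)$ otherwise. Let $J$ be $\|\nu\|$ times the law of this pair, restricted to the complement of the diagonal. Then $J$ is a positive measure of mass at most $2m\epsilon$, and $J_1\le4m\gamma$. For bounded $f$, (S.1) and (S.2) give
$$
\int f\,d(J_2-J_1)=\int E[S\{P_tf(\xi')-P_tf(\xi)\}]\,\nu(dt)=\int f\,(\langle\Delta,\cdot\rangle+\tilde g)\,d\gamma.
$$

*Step 3: integrating to a translation.* Let $J^t$ be $J$ with both coordinates translated by $t\Delta$, and let $\bar J=\int_0^hJ^t\,dt$. Translation preserves differences, so $\bar J$ is carried by $\{x'-x\in\mathcal D\}$. Its mass is at most $2m\epsilon h=\epsilon/20$.

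Put $\gamma_t=N(t\Delta,I)$. The derivative of $\gamma_t$ in $t$ is the translate by $t\Delta$ of the signed measure $\langle\Delta,\cdot\rangle\gamma$. Consequently,
$$
\|\gamma+\bar J_2-\bar J_1-\gamma_h\|\le h\|\tilde g\|_{L_1(\gamma)}\le2^{-m}/20. \tag{S.3}
$$

*Step 4: moving no more mass than is available.* We have $\bar J_1\le4m\int_0^h\gamma_t\,dt$. On the half-space $H=\{x:\langle\Delta,x\rangle\le40m\}$, the density $d\gamma_t/d\gamma$ is at most $e$ for $0\le t\le h$. Thus $\bar J_1\le(e/10)\gamma\le\gamma$ on $H$. Since $|\Delta|\le1$,
$$
\bar J_1(H^c)\le\tfrac1{10}e^{-(39m)^2/2}\le2^{-m}/40.
$$
Let $J^*$ be the restriction of $\bar J$ to $H\times\mathbb R^N$. Let the law of $(X,X')$ be $J^*$ plus the measure $\gamma-J_1^*$ placed on the diagonal.

Then $X\sim\gamma$, $X'-X\in\mathcal D$ and $P(X'\ne X)\le\epsilon/20$. The law of $X'$ is $\gamma+J_2^*-J_1^*$. By (S.3), its distance in norm from $\gamma_h$ is at most $2^{-m}/20+2\cdot2^{-m}/40$. Total variation distance is half the norm. ∎

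*Proof of Theorem 2.* *Step 1: the direction of the shift.* Let $h_{\mathcal F}$ be the support function of $\mathcal F-\mathcal F$. Put $q(v)=\sigma(v)/\sqrt n+\rho(v)/m$. This is the support function of $K/m+\mathcal E$, where $\mathcal E=\{x:x^\top\Sigma^{-1}x\le1/n\}$.

The function $\Phi(u)=\inf_v\{h_{\mathcal F}(u-v)+q(v)\}$ is a finite seminorm. It satisfies $\Phi\le\min(h_{\mathcal F},q)$ and $\Phi(1_z)=\omega_z(n^{-1/2},1/m)$. By the Hahn–Banach theorem, some $\Delta^*$ has $\langle\Delta^*,\cdot\rangle\le\Phi$ and $\Delta^*(z)=\Phi(1_z)$.

Hence $\Delta^*$ lies in the closures of both $\mathcal F-\mathcal F$ and $K/m+\mathcal E$. These sets are convex and symmetric, so each contains $\Delta^*/2$. We can therefore choose $\mu_0,\mu_1\in\mathcal F$, $\Delta_1\in K$ and $\Delta_2\in\mathcal E$ with
$$
\mu_1-\mu_0=\frac{\Delta^*}{80}=\frac{\Delta_1}{40m}+\frac{\Delta_2}{40}.
$$

*Step 2: coupling the clean samples.* We use that $N(0,I)$ and $N(u,I)$ are within total variation distance $|u|/2$.

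Under (G), take $n$ independent copies of the pair in Lemma S3 for $\Delta_1$, and add $\mu_0$ to all vectors. Call the two samples $\mathbf X$ and $\mathbf X'$. The law of $\mathbf X'$ is within $n2^{-m}/20+1/80\le1/16$ of $N(\mu_1,\Sigma)^{\otimes n}$.

Under (V), write $\Delta_1=E(SA)$. Let $A'=SA$ with probability $1/40$, independently of $(S,A)$, and let $A'=0$ otherwise. With an independent $Z\sim\gamma$, take $n$ independent copies of $(\mu_0+Z/2,\ \mu_0+Z/2+A')$ as $(\mathbf X,\mathbf X')$. Both $Z/2$ and $Z/2+A'-EA'$ are admissible errors. Adding $\Delta_2/40$ to every vector of $\mathbf X'$ gives a clean sample with mean $\mu_1$. By conditioning on the copies of $A'$, we see that this changes the law by at most $1/40$.

In both cases, maximal coupling provides a clean sample $\mathbf X''$ with mean $\mu_1$ and $P(\mathbf X''\ne\mathbf X')\le1/16$. By Markov's inequality, more than $\epsilon n$ indices have $X_i'\ne X_i$ with probability at most $1/20$. Let $B$ be the event that neither exception occurs. Then $P(B)\ge7/8$.

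*Step 3: the artifacts.* The map $(a,a')\mapsto a-a'$ from the $\sigma$-compact set $\mathcal A^2$ onto $\mathcal D$ is continuous, so it has a Borel right inverse. Choose one that sends $0$ to $(0,0)$. On $B$, use it to write $X_i'-X_i=a_i-a_i'$. Off $B$, set all $a_i$ and $a_i'$ to zero.

The data $(X_i+a_i)_i$ and $(X_i''+a_i')_i$ come from two scenarios, and they coincide on $B$. This proves the first claim. If $\mathcal A=-\mathcal A$, repeat the argument with $\mathcal A$ in place of $\mathcal D$, and take $a_i=0$ and $a_i'=X_i-X_i'$ on $B$. ∎

*Proof of Theorem 3.* Part (i) follows from Theorem 1, a union bound over pixels, and $|\mu(z)-\langle v_z,\mu\rangle-c_z|\le b_z(v_z)/2$. For (ii), in the first scenario the interval contains both $\mu_0(z)$ and $\mu_1(z)$ with probability at least $1-0.1-0.1-1/8>2/3$. The final comparison follows from (2.1). ∎

### S4. Proof of Proposition 2

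Sub-Gaussian tail bounds and a union bound give an event of probability at least $1-\alpha$ on which, for every pixel,
$$
\max_{i,u}|\langle u,e_i\rangle|\le t,\qquad\Big|\frac1n\sum_i\langle v,e_i\rangle\Big|\le\sigma(v)\sqrt{2\log(4N/\alpha)/n}.
$$
More than half of the images are clean, so $|\mathrm{med}_u-\langle u,\mu\rangle|\le t$. The true $a_i$ therefore solves Step 3, and $\hat a_i=0$ for every clean image.

For any other image, $d=a_i-\hat a_i$ is supported on some $U=O_j\cup O_l$. Hence $|\langle v,d\rangle|=|\langle u_U,d\rangle|\le4t$. There are at most $\epsilon n$ such images, which proves coverage. The bound on the half-width follows from $\epsilon\kappa\le\rho$. ∎

### S5. Proofs of Theorem 4 and Corollary 1

**Lemma S4.** *Under (G), let $T$ be a matrix with $TT^\top\preceq\Sigma$. Let $G$ be a random vector with finitely many values and $TG\in\mathcal D$. If $Ee^{\langle g,G\rangle}\le3$ for every value $g$ of $G$, then $\rho(v)\ge(\epsilon/12)E|\langle v,TG\rangle|$.*

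*Proof.* Let $Z$ be standard normal and independent of $G$. The law of $Z+G$ has density $F(x)=Ee^{\langle G,x\rangle-|G|^2/2}$ with respect to that of $Z$. Since $EF(Z+g)=Ee^{\langle g,G\rangle}\le3$, the event $B=\{F(Z+G)\le6\}$ has conditional probability at least $1/2$ given $G$.

Put $\xi=TZ+\xi_0$, with an independent $\xi_0\sim N(0,\Sigma-TT^\top)$. Restricted to $B$, the law of $(\xi,\xi+TG)$ has marginals at most $\gamma$ and $6\gamma$. Multiply it by $\epsilon/6$ and apply Lemma S1. ∎

The next construction is an unpredictable path in the sense of Benjamini et al. (1998), in a multiscale form based on Häggström and Mossel (1998). Arias-Castro et al. (2008) used such paths for detection lower bounds.

**Lemma S5.** *For each integer $\ell\ge2$, there are random numbers $S_0=0,S_1,\dots,S_\ell$ with increments in $[0,1/2]$, and a number $b\in[c/\log\ell,1]$, such that for all integers $\pi_1,\dots,\pi_\ell$,*
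$$
E\exp\Big(b^2\sum_{i=1}^\ell1\{\lfloor S_i\rfloor=\pi_i\}\Big)\le2.
$$

*Proof.* Put $J=\lfloor\log_2\ell\rfloor$. With independent uniform variables $U_{j,l}$ on $[0,1/2]$, set
$$
S_i-S_{i-1}=\frac1{J+1}\sum_{j=0}^JU_{j,\lceil i/2^j\rceil}.
$$
Let $I_i$ be the $i$th indicator in the statement. The integers $i+1,\dots,i+d$ contain a full dyadic block of some length $2^j>d/4$. The uniform variable of this block does not affect $S_1,\dots,S_i$, and it enters $S_{i+d}$ with coefficient $2^j/(J+1)$. Conditioning on all the other variables gives
$$
E(I_{i+d}\mid S_1,\dots,S_i)\le8(J+1)/d.
$$
The sum of these bounds over $d\le\ell$ is at most $\Gamma=8(J+1)(1+\log\ell)$. Successive conditioning yields $\sum_{i_1<\dots<i_j}E(I_{i_1}\cdots I_{i_j})\le\Gamma^j$.

Choose $b$ with $e^{b^2}=1+1/(2\Gamma)$. Expanding $\prod_i\{1+I_i/(2\Gamma)\}$ bounds the expectation by $\sum_{j\ge0}2^{-j}=2$. ∎

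*Proof of Theorem 4.* Fix an integer $q\ge\beta+1$. Put $h=C_1R^{1/s}$ and $\ell=\lfloor h/w\rfloor$, where $C_1$ is a large constant. By (B4), $h\ge C_1w$, and $h$ is as small as we wish when $w_0$ is small. Also
$$
h^s\asymp\epsilon\tau\ell^{-p}\asymp R,\qquad\log\ell+\log(1/\epsilon)\le C\log N.
$$
By (B3), every finitely supported $u$ on $\delta\mathbb Z^2$ satisfies
$$
\sigma(u)^2\asymp\int_{\mathbb R^2}|\hat u(\zeta)|^2(1+|\zeta|^2)^{-\beta-1}d\zeta+\sigma_0^2|u|^2,\qquad\hat u(\zeta)=\sum_xu(x)e^{\mathrm i\zeta\cdot x}. \tag{S.4}
$$

*Upper bound, Step 1: the filter.* By the interior cone property of Lipschitz domains, $\Omega$ contains a disc $B$ of radius $h$ within distance $Ch$ of $z$. Fit a polynomial of degree $\lceil s\rceil-1$ by least squares to the pixels in the concentric disc of radius $h/2$. Let $v$ be the weights that evaluate this fit at $z$.

After rescaling, the Gram matrix is a Riemann sum with mesh $\delta/h\le1/C_1$ for a fixed positive definite matrix. Hence $\max_x|v(x)|\le C(\delta/h)^2$ and $\sum_x|v(x)|\le C$. It follows that $\sigma(v)\le C$, and Taylor's theorem gives $b_z(v)\le Ch^s$.

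*Step 2: covering the artifacts.* Using coordinates centered in $B$, round orientations to precision $w/h$. Round centers of discs, and the functions $g$ on $[-h,h]$, to precision $w$. This produces a list of regions of the same type, with $4w$ in place of $w$, such that the part in $B$ of any artifact region lies in a listed one.

For patches and stripes, the list has at most $C\ell^2$ members. For scratches it has at most $e^{C\ell}$, by the usual entropy bound for Lipschitz functions. Every $d\in\mathcal D$ is thus supported on the pixels of a set $U=B^c\cup O\cup O'$, with $O$ and $O'$ listed.

*Step 3: the kriging error.* Fix such a set $U$. Each of $O$ and $O'$ lies in a set $\{|x_2-g(x_1)|\le4w\}$ in its own coordinates. Choose a unit vector $y_0$ at an angle of at least $45^\circ$ to both $x_1$-axes. Then choose $y\in\delta\mathbb Z^2$ with $|y-30wy_0|\le w$.

In either coordinate system, a translation by $jy$ changes $x_2-g(x_1)$ by at least $|j|\{30/(2\sqrt2)-3/2\}w$, which exceeds $8w$ for $j\ne0$. Each progression $x+\mathbb Zy$ therefore meets each of $O$ and $O'$ at most once.

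Consequently, for each $x\in U$ with $v(x)\ne0$, one of the choices $y_x=y$ or $y_x=(q+1)y$ keeps all of $x+y_x,\dots,x+qy_x$ outside $O\cup O'$. These points lie in $B$ if $C_1$ is large. Define $u$ by
$$
\langle u,f\rangle=\sum_{x\in U:\,v(x)\ne0}v(x)\sum_{j=0}^q(-1)^j\binom qjf(x+jy_x).
$$
Then $u=v$ on $U$.

Split the sum according to the two values $y'$ of $y_x$. Each part has Fourier transform $\hat v_0(\zeta)(1-e^{\mathrm i\zeta\cdot y'})^q$, where $v_0$ is a restriction of $v1_U$. Since $q\ge\beta+1$ and $|y'|\le Cw$,
$$
|1-e^{\mathrm i\zeta\cdot y'}|^{2q}(1+|\zeta|^2)^{-\beta-1}\le C\min(w,|\zeta|^{-1})^{2\beta+2}.
$$
Because $\beta>0$ and $\delta\le w$, the sum of the right side over translates by $(2\pi/\delta)\mathbb Z^2$ is at most $Cw^{2\beta+2}$. Parseval's identity and (S.4) now give
$$
\kappa_U(v)\le\sigma(u)\le C(w^{\beta+1}/\delta+\sigma_0)|v1_U|=C\tau(w/\delta)|v1_U|.
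$$
The set $(O\cup O')\cap B$ contains at most $C(w/\delta)^2$ pixels for patches, and at most $Cwh/\delta^2$ otherwise. So $\kappa_U(v)\le C\tau\ell^{-2}$ for patches, and $\kappa_U(v)\le C\tau\ell^{-3/2}$ for stripes and scratches.

Lemma S2, with the counts from Step 2, gives $\rho(v)\le C\epsilon\tau\ell^{-p}\sqrt{\log N}$ in all three cases. Together with Step 1, this proves the upper bound.

*Lower bound, Step 1: a criterion.* Suppose $\Delta\in\mathcal F$ satisfies $\langle v,\Delta\rangle\le\sigma(v)/\sqrt n+\rho^\circ(v)$ for all $v$. Since $0\in\mathcal F$, we have $b_z(v)\ge\Delta(z)-\langle v,\Delta\rangle$. Hence $\omega_z^\circ\ge\Delta(z)$.

For a smooth compactly supported $f$, Fourier inversion, the Cauchy–Schwarz inequality and (S.4) give
$$
|\langle u,f\rangle|\le C\sigma(u)\|f\|_{H^{\beta+1}},\qquad\sigma_0|\langle u,f\rangle|\le\sigma(u)\Big\{\sum_{x\in\mathcal Z}f(x)^2\Big\}^{1/2}, \tag{S.5}
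$$
where $H^{\beta+1}$ is the Sobolev space on $\mathbb R^2$. Let $\varphi$ be a smooth compactly supported probability density that is positive on $\{|x|\le2\}$. The function $\Delta=cn^{-1/2}\varphi(\cdot-z)$ meets the criterion, so $\omega_z^\circ\ge cn^{-1/2}$.

*Step 2: random artifacts.* Fix a smooth nonzero $\phi\ge0$ supported in $(0,1)^2$. For $g$ indexed by $\{0,\dots,\ell\}^2$, put
$$
f_g(x)=\sum_jg_j\,\phi(2x/w-j).
$$
The terms have disjoint supports, so $\|f_g\|_{L_2}\le Cw|g|$ and $\|f_g\|_{H^q}\le Cw^{1-q}|g|$. Interpolation gives $\|f_g\|_{H^{\beta+1}}\le Cw^{-\beta}|g|$. The pixel values of any translate of $f_g$ have Euclidean norm at most $C(w/\delta)|g|$.

By (S.5), $\tau|\langle u,f_g(\cdot-x_0)\rangle|\le C\sigma(u)|g|$ for every $x_0$. For a small constant $c_1$, the linear map $T_{x_0}g=c_1\tau f_g(\cdot-x_0)|_{\mathcal Z}$ therefore satisfies $T_{x_0}T_{x_0}^\top\preceq\Sigma$.

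Let $\mathbf e_{i,j}$ be the coordinate vectors. For patches, stripes and scratches respectively, take
$$
G=\mathbf e_{0,0},\qquad G=\ell^{-1/2}\sum_{i=1}^\ell\mathbf e_{i,0},\qquad G=b\sum_{i=1}^\ell\mathbf e_{i,\lfloor S_i\rfloor},
$$
with $b$ and $S_i$ from Lemma S5. In each case $T_{x_0}G\in\mathcal A$. For scratches, this holds because the support of $f_G$ lies within vertical distance $3w/4$ of the $\frac12$-Lipschitz polygonal line through the points $(w/2)(i,S_i)$, continued horizontally.

The exponential moment in Lemma S4 equals $e$ in the first two cases, and it is at most $2$ in the third. Hence
$$
\rho^\circ(v)\ge(\epsilon/12)\,E|\langle v,T_{x_0}G\rangle|\quad\text{for all }v\text{ and }x_0. \tag{S.6}
$$

*Step 3: averaging the position.* Take $x_0=z+hW$, where $W$ has density $\varphi$ and is independent of $G$. For a constant $0<c_2\le1/12$, put $\Delta=c_2\epsilon E(T_{x_0}G)$. By (S.6), $\langle v,\Delta\rangle\le\rho^\circ(v)$ for all $v$. Explicitly,
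$$
\Delta(x)=c_1c_2\,\epsilon\tau h^{-2}\int F(y)\,\varphi\Big(\frac{x-z-y}h\Big)dy,\qquad F=Ef_G.
$$
The function $F$ is nonnegative and supported in $[0,h]^2$. Its integral is a constant multiple of $b'w^2\ell^{2-p}$, where $b'=b$ for scratches and $b'=1$ otherwise.

The Hölder norm of $\Delta$ is thus at most $Cc_2\epsilon\tau\ell^{-p}h^{-s}\le Cc_2$, so $\Delta\in\mathcal F$ for small $c_2$. Finally,
$$
\Delta(z)\ge cb'\epsilon\tau\ell^{-p}\ge cR/\log N.
$$
The criterion gives $\omega_z^\circ\ge cR/\log N$, which together with Step 1 proves the lower bound. ∎

*Proof of Corollary 1.* Here $\tau\asymp1$ and $N\asymp\delta^{-2}$. Both (B4) and $n\ge60L$ hold for large $n$, and $R\asymp n^{-\vartheta sp/\{2(s+p)\}}$. If $\vartheta\ge1/s+1/p$, then $R=O(n^{-1/2})$. Otherwise $\sqrt nR$ grows as a positive power of $n$. The claim follows from Theorems 3 and 4. ∎
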